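# The Exact Trade-off between Sample Complexity and Tail Rate in Bandit Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the upper tail of the number of samples that a $\delta$-PAC algorithm needs to find the $m$ best arms of a Bernoulli or Gaussian bandit. We consider guarantees of the following form: for every $\eta$, with probability $1-\eta$, at most $(1+o(1))\,(T\log\frac1\delta+\frac1\theta\log\frac1\eta)$ samples are used. For every instance with a unique best subset, we determine exactly which pairs $(T,\theta)$ are attainable by algorithms that are $\delta$-PAC on all instances but may be tuned to this one. The optimal $T$ tends to the Kullback-Leibler characteristic time as $\theta\to0$. It is finite exactly when $\theta$ is below the Chernoff information between arms $m$ and $m+1$. For each $\theta$, a single algorithm is optimal on all instances whose means lie in a given compact interval and whose gap complexity is at most a constant times $1/\theta$. In contrast, algorithms that are asymptotically optimal in expectation on every instance admit no such guarantee on an instance with two equal arms.

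**Keywords:** Stochastic multi-armed bandits, subset selection, Chernoff information, large deviations.

## 1. Introduction

A bandit has $K\ge2$ arms. They are either all Bernoulli, with means $p_a\in(0,1)$, or all Gaussian, with means $p_a\in\mathbb R$ and unit variance. Fix $1\le m<K$. An *instance* is a vector of means whose $m$-th and $(m+1)$-th largest entries differ, and $S(p)$ is the set of its $m$ best arms. When one instance $p$ is under discussion, we number its arms in decreasing order.

An algorithm draws arms sequentially, stops after a random number $\mathcal N$ of draws, and returns a set. It is *$\delta$-PAC* if, on every instance $p$, it stops almost surely and returns $S(p)$ with probability at least $1-\delta$. This is the Explore-$m$ problem of Kalyanakrishnan and Stone (2010), with tolerance $\epsilon=0$.

Kaufmann and Kalyanakrishnan (2013) bounded $\mathcal N$ for their KL-LUCB algorithm through a sum of inverse Chernoff informations. They noted that this quantity entered their proof because they had to control a probability rather than an expectation. They asked whether the true complexity involves Chernoff information or KL-divergence.

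For the expectation, the answer is now known to be KL-divergence. The optimal value of $\mathbb E_p[\mathcal N]$ is equivalent to $T^*(p)\log(1/\delta)$, where $T^*$ is the characteristic time of Garivier and Kaufmann (2016). Degenne and Koolen (2019) and Degenne and Serré (2026) extend this theory to general identification problems.

The tail of $\mathcal N$, where Chernoff information first arose, is less well understood. For $m=1$, Barrier et al. (2022) bound the sample complexity of Gaussian bandits on an event of high probability. Balagopalan et al. (2025) show that standard algorithms can have very heavy tails, and construct algorithms with exponential tails, without sharp constants. Sharp exponents are known for one stream of data and two simple hypotheses (Lalitha and Javidi, 2016; Forré, 2026). We know of no counterpart for bandits with unknown means.

Our main contribution is such a counterpart. We ask that the tail of $\mathcal N$ decay at rate $\theta$ beyond $T\log(1/\delta)$ samples, and we prove three results.

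- On every instance, the smallest possible $T$ is an explicit quantity $T_\theta(p)$, if the algorithm may be tuned to $p$ (Theorem 1). The curve $\theta\mapsto T_\theta(p)$ starts at $T^*(p)$ and diverges at the Chernoff information between arms $m$ and $m+1$.
- One algorithm attains $T_\theta(p)$ on all instances with means in a compact interval and gap complexity at most $c/\theta$ (Theorem 2). The constant $c$ does not depend on $K$ or $m$.
- Asymptotic optimality in expectation on all instances limits $\theta$ to the Chernoff information between the two closest arms, wherever they lie in the ranking (Theorem 3).

Section 2 defines $T_\theta$, and Section 3 describes our algorithm. Section 4 states the results and proves the first two. Section 5 gives a closed form for two-level Gaussian instances.

## 2. A complexity measure for the tail of the stopping time

Let $d(x,y)$ be the KL-divergence between arms of means $x$ and $y$. It increases when either argument moves away from the other. The Chernoff information is $d^*(x,y)=d(x^*,x)=d(x^*,y)$, where $x^*$ is the point between $x$ and $y$ at which these two divergences agree. The gap complexity is

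$$H(p)=\sum_a\frac1{\Delta_a^2},\qquad \Delta_a=\begin{cases}p_a-p_{m+1}&\text{if }a\le m,\\ p_m-p_a&\text{if }a>m.\end{cases}$$

**Definition 1** *A family of $\delta$-PAC algorithms, indexed by $\delta\in(0,\frac12)$, has* profile $(T,\theta)$ *at $p$, with $T,\theta\in(0,\infty)$, if there is a function $r(n)=o(n)$, not depending on $\delta$, such that for all $\delta$ and all $n\ge1$,*

$$\mathbb P_p(\mathcal N>n)\le\exp\Big(-\theta\big(n-T\log\tfrac1\delta\big)+r(n)\Big).\tag{1}$$

Such a family uses at most $(1+o(1))(T\log\frac1\delta+\frac1\theta\log\frac1\eta)$ samples with probability $1-\eta$, as $\delta\eta\to0$.

For a set $S$ of $m$ arms, let $\mathrm{Alt}(S)$ be the set of mean vectors $\lambda$ with $\lambda_a\le\lambda_b$ for some $a\in S$ and $b\notin S$. We say that $w\in[0,\infty)^K$ *certifies* an instance $z$ if $\sum_aw_ad(z_a,\lambda_a)\ge1$ for all $\lambda\in\mathrm{Alt}(S(z))$. By monotonicity of $d$, this is equivalent to

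$$w_ad(z_a,y)+w_bd(z_b,y)\ge1\quad\text{for all }a\in S(z),\ b\notin S(z),\ y\in[z_b,z_a].\tag{2}$$

Given prices $\gamma\in(0,\infty)^K$, the cheapest certificate costs

$$F(z,\gamma)=\min\Big\{\sum_a\gamma_aw_a:\ w\text{ certifies }z\Big\}.$$

With unit prices this is the characteristic time $T^*(z)$. General prices appear in cost-aware identification (Kanarios et al., 2024).

**Definition 2** *Let $B_\theta(p)$ be the set of instances $z$ such that $S(z)=S(p)$ and $d(z_a,p_a)<\theta$ for all $a$. The* characteristic time at tail rate $\theta$ *is*

$$T_\theta(p)=\sup_{z\in B_\theta(p)}\ \min_{w\text{ certifies }z}\ \sum_{a=1}^Kw_a\Big(1-\frac{d(z_a,p_a)}{\theta}\Big).\tag{3}$$

To interpret (3), suppose that the rewards happen to resemble those of $z$. The algorithm cannot stop before its counts are about $w\log(1/\delta)$, for some $w$ certifying $z$. Each draw of arm $a$ takes one unit of time. It also makes the resemblance less likely by a factor $e^{-d(z_a,p_a)}$, which under (1) is worth $d(z_a,p_a)/\theta$ units of time.

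The next proposition, proved in Appendix B, locates the two ends of the curve.

**Proposition 1** *The map $\theta\mapsto T_\theta(p)$ is nondecreasing and tends to $T^*(p)$ as $\theta\to0$. It is finite if and only if $\theta<d^*(p_m,p_{m+1})$.*

## 3. An algorithm based on tilted instances

In this section, in the proofs of Lemma 2 and Theorem 2, and in Appendices A and C, we label each arm by its natural parameter instead of its mean. An arm $x$ then has density $f_x(y)=e^{xy-\psi(x)}$ with respect to a fixed measure, where $\psi(x)=\log(1+e^x)$ or $\psi(x)=x^2/2$. We have

$$d(x,x')=\psi(x')-\psi(x)-\psi'(x)(x'-x).\tag{4}$$

This relabelling is increasing, so it does not affect $S(\cdot)$, certificates or $T_\theta$.

The algorithm takes a compact interval $I$, a nonempty set $\mathcal P\subset I^K$ of instances on which it should be fast, and a bounded function $\kappa:\mathcal P\to[0,\infty)$. We will use $\kappa(p)=\theta T_\theta(p)$.

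A *pair* $(p,\lambda)$ consists of $p\in\mathcal P$ and $\lambda\in\mathrm{Alt}(S(p))\cap I^K$. With $\psi$ applied coordinatewise, we represent it by

$$u(p,\lambda)=\big(1+\kappa(p),\ \ p+\kappa(p)\lambda,\ \ \psi(p)+\kappa(p)\psi(\lambda)\big)\in\mathbb R\times\mathbb R^K\times\mathbb R^K.$$

Let $\mathcal U$ be the closed convex hull of these vectors. It is compact, and $\alpha/k\in I^K$ for every $(k,\alpha,\beta)\in\mathcal U$.

---

**Algorithm 1** Tilt-and-Stop

**Require:** $\delta$, $I$, $\mathcal P$, $\kappa$, a step constant $\mu>0$, and any $u_1\in\mathcal U$.

For $t=1,2,\dots$:

1. Write $u_t=(k,\alpha,\beta)$. Draw the arm $A_t$ maximizing $\beta_a-k\psi(\alpha_a/k)$, and observe $Y_t$. Set $x_t=\alpha_{A_t}/k$.
2. Let $R_t(\lambda)=\sum_{s\le t}\log\big(f_{x_s}(Y_s)/f_{\lambda_{A_s}}(Y_s)\big)$. If some set $S$ of $m$ arms has $R_t(\lambda)\ge\log(2/\delta)$ for all $\lambda\in\mathrm{Alt}(S)\cap I^K$, **return** $S$.
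3. Define the linear function $\ell_t(k',\alpha',\beta')=k'\,(x_tY_t-\psi(x_t))-\alpha'_{A_t}Y_t+\beta'_{A_t}$.
4. Let $u_{t+1}$ be the Euclidean projection of $u_t-\frac{\mu}{\sqrt t}\nabla\ell_t$ onto $\mathcal U$.

---

**Step size** We have $\|\nabla\ell_t\|^2\le C_I(1+Y_t^2)$ for a constant $C_I$. We fix $\mu$ so small that $\mathbb E_x\exp(\mu C_I(1+Y^2)/2)\le e$ for all $x\in I$. This is possible for both reward families.

**Termination** To ensure stopping on every instance, draws number $1,4,9,\dots$ are given to a separate $\delta/2$-PAC algorithm. Round-robin sampling until time-uniform confidence intervals separate will do. Algorithm 1 receives the other draws, and we return the first answer produced. From now on, Tilt-and-Stop means this combination.

**Origin of the ingredients** The statistic $R_t$ is a likelihood ratio with a predictable numerator, as in Robbins and Siegmund (1974). Driving exploration by a no-regret learner follows Degenne et al. (2019), and goes back to Blackwell (1956). Scores like the one in step 1 appear in fixed-budget controlled sensing (Nitinawarat et al., 2013; Vijayan, 2025). Here the learner competes against pairs $(p,\lambda)$ weighted in the ratio $1:\kappa(p)$. The tilted parameter $x_t$ is chosen so that the learner's own loss does not depend on the reward.

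## 4. Analysis of Tilt-and-Stop

Correctness, proved in Appendix A, does not depend on how the algorithm is tuned.

**Proposition 2** *For any $I$, $\mathcal P$ and $\kappa$, Tilt-and-Stop is $\delta$-PAC, including on instances outside $I^K$.*

### 4.1. Two inequalities for the stopping time

The first inequality holds for every algorithm. Let $N_a$ be the total number of draws of arm $a$. Let $\mathrm{kl}(\delta)=(1-2\delta)\log\frac{1-\delta}\delta$, which is equivalent to $\log(1/\delta)$ as $\delta\to0$.

**Lemma 1** *Consider a $\delta$-PAC algorithm with $\delta<\frac12$, a rate $\theta>0$, and instances $p$ and $z$. If $\mathbb E_z[\mathcal N]<\infty$, or if $z\in B_\theta(p)$, then*

$$\log\mathbb E_p\big[e^{\theta\mathcal N}\big]\ge\sum_a\mathbb E_z[N_a]\,\big(\theta-d(z_a,p_a)\big).\tag{5}$$

*Consequently, $\log\mathbb E_p[e^{\theta\mathcal N}]\ge\theta\,T_\theta(p)\,\mathrm{kl}(\delta)$.*

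**Proof** Let $\Lambda_n$ be the log-likelihood ratio of $z$ to $p$ over the first $\mathcal N\wedge n$ draws. Let $N_{a,n}$ count the draws of $a$ among them. A change of measure, Jensen's inequality and Wald's identity give

$$\log\mathbb E_p\big[e^{\theta\mathcal N}\big]\ge\log\mathbb E_z\big[e^{\theta(\mathcal N\wedge n)-\Lambda_n}\big]\ge\sum_a\mathbb E_z[N_{a,n}]\big(\theta-d(z_a,p_a)\big).$$

Monotone convergence of each $\mathbb E_z[N_{a,n}]$ yields (5).

By Kaufmann et al. (2016, Lemma 1), $\sum_a\mathbb E_z[N_a]d(z_a,\lambda_a)\ge\mathrm{kl}(\delta)$ for every instance $\lambda$ with $S(\lambda)\ne S(z)$. These instances are dense in $\mathrm{Alt}(S(z))$. Hence

$$\big(\mathbb E_z[N_a]/\mathrm{kl}(\delta)\big)_a\ \text{ certifies }z\text{ whenever }\mathbb E_z[\mathcal N]<\infty.\tag{6}$$

For $z\in B_\theta(p)$, either (6) applies or the right side of (5) is infinite. Taking the supremum over $z$ proves the last claim. □

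Working under a third instance $z$, which is neither the truth nor the alternative, is a classical large-deviations device. Komiyama et al. (2022) use it for fixed-budget bandits.

The second inequality gives a condition under which Tilt-and-Stop is fast.

**Lemma 2** *Suppose that for every finitely supported distribution on pairs $(p,\lambda)$ and every $z\in I^K$,*

$$\max_a\ \mathbb E\big[d(z_a,p_a)+\kappa(p)\,d(z_a,\lambda_a)\big]\ge\theta.\tag{7}$$

*Then there is a constant $C$ such that, for all $p\in\mathcal P$, all $\delta$ and all $n\ge1$, Tilt-and-Stop satisfies*

$$\mathbb P_p(\mathcal N>n)\le\delta^{-\kappa(p)}\,e^{-\theta n+C\sqrt n}.$$

**Proof** Let $(k,\alpha,\beta)=\mathbb E[u(p,\lambda)]$ be a finite mixture, and let $z=\alpha/k$. By (4), the expectation in (7) equals

$$\beta_a-k\psi(z_a)-\psi'(z_a)(\alpha_a-kz_a)=\beta_a-k\psi(\alpha_a/k).$$

So the largest score in step 1 is at least $\theta$. By continuity, this holds on all of $\mathcal U$.

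In $\ell_s(u_s)$ the terms containing $Y_s$ cancel, and what remains is the score of $A_s$. Thus $\ell_s(u_s)\ge\theta$, whatever the reward. For a fixed pair, on the other hand,

$$\sum_{s\le t}\ell_s\big(u(p,\lambda)\big)=R_t(p)+\kappa(p)R_t(\lambda).$$

Let $D$ be the diameter of $\mathcal U$. The regret bound of projected gradient descent (Zinkevich, 2003, proof of Theorem 1) states that, for every $u\in\mathcal U$,

$$\sum_{s\le t}\big(\ell_s(u_s)-\ell_s(u)\big)\le G_t:=\frac{D^2\sqrt t}{2\mu}+\frac\mu2\sum_{s\le t}\frac{\|\nabla\ell_s\|^2}{\sqrt s}.$$

Therefore, on every sequence of rewards and for every pair,

$$R_t(p)+\kappa(p)R_t(\lambda)\ge\theta t-G_t.\tag{8}$$

Let $\tau$ be the stopping round of Algorithm 1. If $\tau>t$, some $\lambda\in\mathrm{Alt}(S(p))\cap I^K$ has $R_t(\lambda)<\log(2/\delta)$. Let $\mathbb Q$ be the law under which $Y_s$ has conditional density $f_{x_s}$. By (8),

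$$\mathbb P_p(\tau>t)=\mathbb E_{\mathbb Q}\big[e^{-R_t(p)}\mathbb 1_{\tau>t}\big]\le(2/\delta)^{\kappa(p)}e^{-\theta t}\,\mathbb E_{\mathbb Q}\big[e^{G_t}\big].$$

By Jensen's inequality and the choice of $\mu$, the conditional $\mathbb Q$-expectation of $\exp(\mu\|\nabla\ell_s\|^2/(2\sqrt s))$ is at most $e^{1/\sqrt s}$. Hence $\mathbb E_{\mathbb Q}[e^{G_t}]\le\exp\big((\frac{D^2}{2\mu}+2)\sqrt t\big)$.

Finally, $\mathcal N>n$ implies $\tau>n-\lfloor\sqrt n\rfloor$. The factor $2^{\kappa(p)}$ is absorbed into $C$ because $\kappa$ is bounded. □

### 4.2. Main results and discussion

The two inequalities match exactly.

**Theorem 1** *Let $p$ be any instance, and let $T,\theta\in(0,\infty)$. There is a family of $\delta$-PAC algorithms with profile $(T,\theta)$ at $p$ if and only if*

$$T\ge T_\theta(p).$$

*When $\theta<d^*(p_m,p_{m+1})$, the profile $(T_\theta(p),\theta)$ is attained with $r(n)=O(\sqrt n)$ by Tilt-and-Stop with $\mathcal P=\{p\}$.*

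The algorithm in Theorem 1 is correct everywhere but tuned to $p$. Within a range of $\theta$, the tuning can be removed at no cost.

**Theorem 2** *For each reward family and each compact interval $I$ of possible means, there is $c_I>0$, not depending on $K$ or $m$, with the following property. For every $\theta>0$, a single family of $\delta$-PAC algorithms has the optimal profile $(T_\theta(p),\theta)$ at every instance $p\in I^K$ with $\theta H(p)\le c_I$. One can take $r(n)=C\sqrt n$, with the same $C$ for all these instances.*

The next result, proved in Appendix D, applies to any method that attains $T^*$ in expectation on all instances, as Track-and-Stop does.

**Theorem 3** *Suppose that a family of $\delta$-PAC algorithms satisfies $\limsup_{\delta\to0}\mathbb E_z[\mathcal N]/\log(1/\delta)\le T^*(z)$ for every instance $z$. If it has profile $(T,\theta)$ at $p$, then*

$$\theta\le\min_{a\ne b}d^*(p_a,p_b).$$

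*In particular, it has no profile at an instance with two equal means.*

**KL-divergence or Chernoff information?** By Theorem 1 and Proposition 1, both quantities are intrinsic to Explore-$m$. The infimum of the attainable $T$ is the KL quantity $T^*(p)$. The supremum of the attainable $\theta$ is $d^*(p_m,p_{m+1})$, the Chernoff information of a single pair of arms.

**The range in Theorem 2** Some upper bound on $\theta H(p)$ is unavoidable. If arms $m$ and $m+1$ are close and the others are far from them, then $H(p)\,d^*(p_m,p_{m+1})$ is of constant order. So $T_\theta(p)$ is infinite once $\theta H(p)$ exceeds a constant. Outside its range, the algorithm of Theorem 2 remains $\delta$-PAC, but we make no claim about its speed.

**Bounds holding with probability $1-\delta$** Sample complexity is often stated only at $\eta=\delta$. Let $Q(p)$ be the infimum of the constants $Q$ such that some $\delta$-PAC family, possibly tuned to $p$, has $\mathbb P_p(\mathcal N>Q\log\frac1\delta)\le\delta$ for all small $\delta$. We do not determine $Q(p)$ exactly, but Appendix E proves the following bounds.

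**Corollary 1** *Let $\overline Q(p)=\inf_\theta\,(T_\theta(p)+1/\theta)$. Then*

$$\max\big(T^*(p),\ \overline Q(p)/2\big)\le Q(p)\le\overline Q(p).$$

*For Gaussian arms, $\overline Q(p)\le\big(T^*(p)^{1/3}+d^*(p_m,p_{m+1})^{-1/3}\big)^3$.*

For Gaussian arms, it follows that $Q(p)/T^*(p)\to1$ whenever $T^*(p)\,d^*(p_m,p_{m+1})\to\infty$. This is the regime in which many arms contribute to the complexity.

### 4.3. Proof of Theorem 1

Write $\gamma^\theta(z)$ for the vector of prices $(\theta-d(z_a,p_a))_a$. Then $\theta T_\theta(p)=\sup_{z\in B_\theta(p)}F(z,\gamma^\theta(z))$.

**Necessity** Assume (1), and let $0<\theta'<\theta$. The series $\sum_ne^{(\theta'-\theta)n+r(n)}$ converges. So there is a constant $C'$, independent of $\delta$, such that

$$\log\mathbb E_p\big[e^{\theta'\mathcal N}\big]\le\theta T\log(1/\delta)+C'.\tag{9}$$

Lemma 1, with $\delta\to0$, gives $\theta'T_{\theta'}(p)\le\theta T$.

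Fix $z\in B_\theta(p)$. For $\theta'$ close to $\theta$, we have $z\in B_{\theta'}(p)$. Each ratio $\gamma_a^{\theta'}(z)/\gamma_a^\theta(z)$ tends to $1$ as $\theta'\uparrow\theta$. Hence $F(z,\gamma^\theta(z))\le\theta T$. Taking the supremum over $z$ gives $T_\theta(p)\le T$.

**Sufficiency** If $T_\theta(p)\le T$, then $\theta<d^*(p_m,p_{m+1})$ by Proposition 1. Take $\mathcal P=\{p\}$, $\kappa=\theta T_\theta(p)$, and any $I$ containing the entries of $p$. By Lemma 2, it suffices to check (7).

Suppose that (7) fails for some $z$ and some distribution of $\lambda$. Then

$$\gamma_a^\theta(z)>\kappa\,\mathbb E[d(z_a,\lambda_a)]\ge0\quad\text{for all }a.$$

By the first observation of Appendix B, $z\in B_\theta(p)$. Let $w$ attain $F(z,\gamma^\theta(z))$. Since $w$ is nonzero and certifies $z$,

$$\kappa\ge\sum_aw_a\gamma_a^\theta(z)>\kappa\,\mathbb E\Big[\sum_aw_ad(z_a,\lambda_a)\Big]\ge\kappa.$$

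This is a contradiction. □

### 4.4. Proof of Theorem 2

We measure gaps in natural parameters. Since $\psi''\le1$, this can only decrease $H$. Let $\kappa(p)=\theta T_\theta(p)$. Call an instance $p\in I^K$ *easy* if $\theta H(p)\le c_1$.

Appendix C provides a constant $c_1>0$, depending only on $I$ and the reward family, for which the following three lemmas hold. Random instances in them take finitely many values.

**Lemma 3** *If $p$ is easy, then $\kappa(p)\le1$.*

**Lemma 4** *Let $p$ be a random instance in $I^K$ with $\theta H(p)\le c_1/17$. If $z\in I^K$ satisfies $\mathbb E[d(z_a,p_a)]<\theta$ for all $a$, then $z$ is an easy instance.*

**Lemma 5** *Let $z$ be easy, and let $p$ be a random easy instance with $S(p)=S(z)$. If $\mathbb E[d(z_a,p_a)]<\theta$ for all $a$, then some $w$ certifying $z$ satisfies*

$$\theta\sum_aw_a\le\mathbb E\Big[\kappa(p)+\sum_aw_ad(z_a,p_a)\Big].$$

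Lemma 5 is the main step. It says that hedging over several instances costs no more than the average of their individual optima.

Take $c_I=c_1/17$, and let $\mathcal P$ be the set of instances in $I^K$ with $\theta H(p)\le c_I$. We may assume that $\mathcal P$ is nonempty. By Lemmas 2 and 3, it suffices to check (7).

Suppose that (7) fails for some $z$ and some random pair $(p,\lambda)$. By Lemma 4, $z$ is an easy instance. Define $p'=p$ if $S(p)=S(z)$, and $p'=z$ otherwise. Every $w$ certifying $z$ satisfies

$$\sum_aw_a\big(d(z_a,p_a)+\kappa(p)d(z_a,\lambda_a)\big)\ge\kappa(p')+\sum_aw_ad(z_a,p'_a).\tag{10}$$

If $S(p)=S(z)$, this holds because $\lambda\in\mathrm{Alt}(S(z))$. Otherwise $p\in\mathrm{Alt}(S(z))$, so the left side is at least $1$, while the right side equals $\kappa(z)\le1$.

Take expectations in (10). Since (7) fails, every $w$ certifying $z$ satisfies

$$\theta\sum_aw_a>\mathbb E\Big[\kappa(p')+\sum_aw_ad(z_a,p'_a)\Big].$$

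But $\mathbb E[d(z_a,p'_a)]\le\mathbb E[d(z_a,p_a)]<\theta$ for all $a$. So Lemma 5 applies to $p'$ and gives a contradiction. □

## 5. A closed form and a numerical illustration

**Proposition 3** *Let $p$ have $m$ Gaussian arms of mean $\Delta>0$ and $K-m$ of mean $0$. The curve of optimal profiles is*

$$T_\theta(p)=\frac{2\big(\sqrt{m+\kappa}+\sqrt{K-m+\kappa}\big)^2}{\Delta^2},\qquad\theta=\frac{\kappa}{T_\theta(p)},\qquad\kappa\in(0,\infty).$$

**Proof** Set $A=\sqrt{m+\kappa}$, $B=\sqrt{K-m+\kappa}$ and $M=m/A+(K-m)/B$. The rate $\theta=\kappa\Delta^2/(2(A+B)^2)$ increases with $\kappa$ from $0$ to $\Delta^2/8=d^*(\Delta,0)$. We show that $\theta T_\theta(p)=\kappa$. For Gaussian arms, condition (2) reads

$$(z_a-z_b)^2\ge2/w_a+2/w_b.\tag{11}$$

For the upper bound, let $\kappa_1=\kappa/(AM)$ and $\kappa_2=\kappa/(BM)$. Then $1+\kappa_1+\kappa_2=(A+B)/M$. For $z\in B_\theta(p)$ and $a\le m<b$, the Cauchy-Schwarz inequality gives

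$$\frac{(p_a-z_a)^2}{\kappa_1}+(z_a-z_b)^2+\frac{(z_b-p_b)^2}{\kappa_2}\ge\frac{\Delta^2}{1+\kappa_1+\kappa_2}=\frac{2\theta}{\kappa_1}+\frac{2\theta}{\kappa_2}.$$

So the weights $w_a=\kappa_1/\gamma_a^\theta(z)$ and $w_b=\kappa_2/\gamma_b^\theta(z)$ satisfy (11). Their cost is $m\kappa_1+(K-m)\kappa_2=\kappa$.

For the lower bound, lower the top arms by $\sqrt{2\theta\kappa}/A$ and raise the others by $\sqrt{2\theta\kappa}/B$. The remaining gap is $g=M\sqrt{2\theta/\kappa}$. The prices are $\theta m/A^2$ and $\theta(K-m)/B^2$. By convexity and symmetry, some cheapest certificate is constant on each group. By (11) and Cauchy-Schwarz, its cost is $2\theta M^2/g^2=\kappa$. □

For $K=100$ and $m=1$, in units of $1/\Delta^2$, the formula gives:

| $\kappa$ | $\to0$ | $1$ | $8$ | $99$ | $\to\infty$ |
|---|---|---|---|---|---|
| $T_\theta$ | 239.8 | 260.6 | 356.1 | 1158.8 | $\infty$ |
| $1/\theta$ | $\infty$ | 260.6 | 44.5 | 11.7 | 8 |

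The column $\kappa=8$ shows that $Q(p)\le401/\Delta^2$. For comparison, take the two complexity terms of Kaufmann and Kalyanakrishnan (2013) with the Gaussian divergence. The term in their upper bound is about $1425/\Delta^2$, and their conjectured term is $800/\Delta^2$.

## 6. Conclusion

For exact subset selection with Bernoulli or Gaussian arms, the curve $T_\theta(p)$ gives the instance-wise trade-off between the coefficient of $\log(1/\delta)$ and the rate at which the tail decays. KL-divergence and Chernoff information govern its two ends. In the range of Theorem 2, one algorithm attains it without knowing the instance.

Several questions remain open. We do not treat a positive tolerance $\epsilon$, for which several answers can be correct. In general we determine the single quantile $Q(p)$ only within a factor of two. We also make no claim of computational efficiency: for a large set $\mathcal P$, the projection onto $\mathcal U$ may be costly.

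## Appendix A. Proof of Proposition 2

Let $q$ be the true instance, and let $q'$ be its coordinatewise projection onto $I^K$. For $x\in I$, we have $(x-q'_a)(q_a-q'_a)\le0$. By convexity of $\psi$,

$$\mathbb E_{q_a}\Big[\frac{f_x(Y)}{f_{q'_a}(Y)}\Big]=\exp\big(\psi(q_a+x-q'_a)-\psi(q_a)-\psi(x)+\psi(q'_a)\big)\le1.$$

Since $A_t$ and $x_t$ are predictable, $e^{R_t(q')}$ is a nonnegative supermartingale under $q$, starting from $1$.

If $S\ne S(q)$, then $q\in\mathrm{Alt}(S)$. Projection preserves weak inequalities, so $q'\in\mathrm{Alt}(S)\cap I^K$. A wrong answer from Algorithm 1 therefore requires $R_t(q')\ge\log(2/\delta)$ for some $t$. By Ville's inequality, this has probability at most $\delta/2$.

The auxiliary algorithm errs with probability at most $\delta/2$ and stops almost surely. □

## Appendix B. Proof of Proposition 1

Write $d^*=d^*(p_m,p_{m+1})$, and let $x^*$ be the point defining it. Then $d(x^*,p_a)\ge d^*$ for every $a$.

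**A first observation** Let $\theta<d^*$. By continuity and monotonicity of $d$, there is $h>0$ such that $d(z_a,p_a)<\theta$ forces $z_a\ge x^*+h$ if $a\le m$, and $z_a\le x^*-h$ if $a>m$. Thus every mean vector with $d(z_a,p_a)<\theta$ for all $a$ belongs to $B_\theta(p)$.

**Finiteness for $\theta<d^*$** In (2), either $y\le x^*$ or $y\ge x^*$. So the constant weight $1/\min\{d(x^*+h,x^*),d(x^*-h,x^*)\}$ certifies every $z\in B_\theta(p)$.

**Divergence for $\theta\ge d^*$** For small $\varepsilon>0$, let $z_m=x^*+\varepsilon$ and $z_{m+1}=x^*-\varepsilon$, and keep the other means. Then $z\in B_\theta(p)$.

The functions $d(\cdot,p_m)$ and $d(\cdot,p_{m+1})$ have nonzero derivatives at $x^*$. So both moved arms have price at least $c\varepsilon$, for some $c>0$. Taking $y=x^*$ in (2) gives $w_m+w_{m+1}\ge c'/\varepsilon^2$ for every certificate, with $c'>0$. Letting $\varepsilon\to0$ shows that $T_\theta(p)=\infty$.

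**Monotonicity and limit** Both $B_\theta(p)$ and the factors $1-d(z_a,p_a)/\theta$ are nondecreasing in $\theta$, and hence so is $T_\theta(p)$. Choosing $z=p$ gives $T_\theta(p)\ge T^*(p)$.

Let $w$ attain $T^*(p)$, and let $\varepsilon>0$. By continuity in (2), $(1+\varepsilon)w$ certifies all $z$ near $p$. Hence $T_\theta(p)\le(1+\varepsilon)T^*(p)$ for small $\theta$. □

## Appendix C. Proofs of Lemmas 3, 4 and 5

Let $J=I+[-1,1]$ and $v=\min_J\psi''>0$. Then $d(x,y)\ge v(x-y)^2/2$ on $J^2$. Constants denoted $C$ or $C_1$ depend only on $I$ and $\psi$. We require

$$c_1\le\min\Big\{1,\ \frac v{32},\ \frac v{8|I|^2}\Big\},$$

and we impose one more condition at the end. If an easy instance exists, then $\theta\le c_1|I|^2\le v/8<1$.

**Proof of Lemma 3** Let $p$ be easy, and let $c=(p_m+p_{m+1})/2$, so that $|p_a-c|\ge\Delta_a/2$. Suppose that $d(z_a,p_a)<\theta$ for all $a$. Then $z_a\in J$ and

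$$|z_a-p_a|\le\sqrt{2\theta/v}\le\Delta_m/4,$$

because $\theta\le c_1\Delta_m^2$. So $z_a$ lies on the same side of $c$ as $p_a$, at distance at least $\Delta_a/4$. In particular, $z\in B_\theta(p)$.

In (2), one of the two arms must move at least as far as $c$. Hence $w_a=32/(v\Delta_a^2)$ certifies $z$, and

$$\kappa(p)\le32\,\theta H(p)/v\le32c_1/v\le1.\tag{12}$$

□

**Proof of Lemma 4** Let $c$ be the midpoint of the $m$-th and $(m+1)$-th largest entries of $z$. Let $D_a=|z_a-c|$ and $g=\min_aD_a$. If $\sum_aD_a^{-2}\le c_1/\theta$, then $g>0$, the gaps of $z$ are $D_a+g$, and $z$ is easy.

Otherwise, choose $s>0$ with $\sum_a(D_a+s)^{-2}=c_1/\theta$. Since $\mathbb E[(p_a-z_a)^2]<2\theta/v$,

$$\mathbb E\sum_a\frac{(p_a-z_a)^2}{(D_a+s)^2}<\frac{2c_1}v\le1.$$

So some value of $p$ satisfies $|p_a-z_a|\le D_a+s$ for all $a$.

For this $p$, the arms ranked $m,\dots,K$ in $z$ have $p_a\le c+2g+s$. Hence the $m$-th largest entry of $p$ is at most $c+2g+s$. Likewise, its $(m+1)$-th largest entry is at least $c-2g-s$. The gap of arm $a$ in $p$ is therefore at most

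$$|p_a-c|+2g+s\le4(D_a+s).$$

This gives $\theta H(p)\ge c_1/16$, contrary to the hypothesis. □

**Proof of Lemma 5** We transport $z$ to a point $z^p\in B_\theta(p)$ at which the prices do not depend on $p$. We then average the cheapest certificates of the points $z^p$.

*Step 1: a smooth square root of $d$.* Define

$$\phi(x,y)=(x-y)\Big(\int_0^1(1-s)\,\psi''\big(x+s(y-x)\big)\,ds\Big)^{1/2}.$$

This function is smooth, and $\phi^2=d$. Moreover, $\partial_x\phi>0>\partial_y\phi$ everywhere. Off the diagonal this follows by differentiating (4), and on the diagonal it follows from the definition.

For $y\in I$ and $|e|\le\sqrt{v/8}$, the equation $\phi(x,y)=e$ has a unique solution $x=X(e,y)\in J$. By the implicit function theorem, $X$ is smooth. Since $X(0,y)=y$,

$$|\partial_yX|\le C,\qquad|\partial_y^2X|\le C|e|.\tag{13}$$

*Step 2: a linear form of (2).* For $\xi\in[0,1]$ and $x,x'\in J$, let $y$ be the unique solution of

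$$(1-\xi)\phi(x,y)+\xi\phi(x',y)=0.$$

It depends smoothly on $(\xi,x,x')$. As $\xi$ varies, it covers exactly the interval between $x$ and $x'$.

Set $\rho_\xi(x,x')=\phi(x,y)-\phi(x',y)$. Then $d(x,y)=\xi^2\rho_\xi^2$ and $d(x',y)=(1-\xi)^2\rho_\xi^2$. So $w$ certifies an instance $z'\in J^K$ if and only if

$$\xi^2w_a+(1-\xi)^2w_b\ge\rho_\xi(z'_a,z'_b)^{-2}\quad\text{for all }a\in S(z'),\ b\notin S(z'),\ \xi\in[0,1].\tag{14}$$

The smooth function $\rho_\xi$ vanishes when $x=x'$. Hence $\rho_\xi(x,x')/(x-x')$ extends smoothly to the diagonal, and this ratio is at least $\sqrt{v/2}$. For $x>x'$ in $J$, we can therefore write

$$\log\rho_\xi(x,x')=\log(x-x')+\sigma_\xi(x,x'),\tag{15}$$

where the first and second derivatives of $\sigma_\xi$ are bounded by $C$ on $J^2$, uniformly in $\xi$.

*Step 3: transport.* Let $\bar p=\mathbb E[p]$, $V_a=\mathrm{Var}(p_a)$ and $V=\sum_aV_a$. The second derivative of $d(z_a,\cdot)$ is $\psi''$, so

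$$\mathbb E[d(z_a,p_a)]\ge d(z_a,\bar p_a)+vV_a/2.\tag{16}$$

Let $e_a=\phi(z_a,\bar p_a)$ and $\gamma_a=\theta-e_a^2$. By (16) and the hypothesis, $\gamma_a>0$.

Define $z^p_a=X(e_a,p_a)$. Then $d(z_a^p,p_a)=e_a^2<\theta$, so $z^p\in B_\theta(p)$ by the proof of Lemma 3. Hence there is a certificate $w^p$ of $z^p$ with $\sum_a\gamma_aw_a^p\le\kappa(p)$.

Since $z_a=X(e_a,\bar p_a)$, Taylor's formula and (13) give

$$\big|\mathbb E[z_a^p]-z_a\big|\le C\sqrt\theta\,V_a,\qquad\mathbb E\big[(z_a^p-z_a)^2\big]\le CV_a.\tag{17}$$

*Step 4: averaging.* Let $a\in S(z)$ and $b\notin S(z)$. Since $z$ is easy, $z_a-z_b\ge\sqrt\theta$. By Jensen's inequality and (17),

$$\mathbb E\log(z_a^p-z_b^p)\le\log\big(z_a-z_b+C\sqrt\theta\,V\big)\le\log(z_a-z_b)+CV.$$

By Taylor's formula and (17), $\mathbb E\,\sigma_\xi(z_a^p,z_b^p)\le\sigma_\xi(z_a,z_b)+CV$. Combining these bounds with (15), and using Jensen's inequality again, we get

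$$\mathbb E\big[\rho_\xi(z_a^p,z_b^p)^{-2}\big]\ge e^{-C_1V}\rho_\xi(z_a,z_b)^{-2}.$$

Now average (14) over the certificates $w^p$. This shows that $e^{C_1V}\mathbb E[w^p]$ certifies $z$. Consequently,

$$\mathbb E[\kappa(p)]\ge e^{-C_1V}F(z,\gamma)\ge F(z,\gamma)-\frac{32c_1C_1}v\,V.\tag{18}$$

The last step uses $F(z,\gamma)\le\theta T^*(z)\le\kappa(z)$ and (12).

*Step 5: conclusion.* Let $w$ attain $F(z,\gamma)$. Taking $y$ at an endpoint in (2) shows that every $w_a$ is at least $w_0=1/\max_{I\times I}d$. By (16),

$$\sum_aw_a\big(\theta-\mathbb E[d(z_a,p_a)]\big)\le F(z,\gamma)-\frac{w_0v}2\,V.$$

By (18), the right side is at most $\mathbb E[\kappa(p)]$ provided that $c_1\le w_0v^2/(64C_1)$. This is our last condition on $c_1$. None of the conditions involves $K$, $m$ or $\theta$. □

## Appendix D. Proof of Theorem 3

Suppose that $d^*(p_a,p_b)<\theta'<\theta$ for two arms $a\ne b$. Let $x$ be the point defining $d^*(p_a,p_b)$, and fix $h>0$ such that $x\pm h$ are possible means. For $0<\varepsilon<h$, let $z$ have

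- arm $a$ at $x+\varepsilon$ and arm $b$ at $x-\varepsilon$;
- $m-1$ other arms at $x+h$;
- the remaining arms at $x-h$.

Let $t_\varepsilon$ be the minimum of $w_a+w_b$ under the constraints (2) for the two arms $a$ and $b$ alone. Taking $y=x$ shows that $t_\varepsilon\to\infty$ as $\varepsilon\to0$.

Any other two arms appearing together in (2) are at distance at least $h$. Adding a weight $C_h$, independent of $\varepsilon$, to every arm satisfies all their constraints. Hence $T^*(z)\le t_\varepsilon+KC_h$.

Fix $\varepsilon$, and let $w$ be a limit point of $(\mathbb E_z[N_j]/\log(1/\delta))_j$ as $\delta\to0$. By (6), $w_a+w_b\ge t_\varepsilon$. By the assumed optimality at $z$, the other weights sum to at most $KC_h$.

Inequalities (5) and (9), at rate $\theta'$, give

$$\theta T\ge\sum_jw_j\big(\theta'-d(z_j,p_j)\big).$$

As $\varepsilon\to0$, the coefficients of $w_a$ and $w_b$ tend to $\theta'-d^*(p_a,p_b)>0$, and the other terms stay bounded. The right side tends to infinity, which is a contradiction. □

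## Appendix E. Proof of Corollary 1

Write $L=\log(1/\delta)$.

**Upper bound** Apply Theorem 1 with $n=\lfloor(T_\theta(p)+1/\theta+\varepsilon)L\rfloor$. The right side of (1) is then $\exp(-L-\theta\varepsilon L+o(L))$, which is at most $\delta$ for small $\delta$. Hence $Q(p)\le\overline Q(p)$.

**Lower bounds** Let $Q$ be admissible in the definition of $Q(p)$. Let $n=\lfloor QL\rfloor$, and let $E$ be the event that the algorithm returns $S(p)$ within $n$ draws. Then $\mathbb P_p(E^c)\le2\delta$, and $\mathbb P_\lambda(E)\le\delta$ whenever $S(\lambda)\ne S(p)$.

For an instance $z$ with $S(z)=S(p)$, the data-processing inequality gives

$$\sum_a\mathbb E_z[N_{a,n}]d(z_a,p_a)\ge\mathbb P_z(E^c)L-2\log2,\qquad\sum_a\mathbb E_z[N_{a,n}]d(z_a,\lambda_a)\ge\mathbb P_z(E)L-\log2.$$

Add these inequalities, divide by $L$, and pass to a limit point as $\delta\to0$. We obtain $w$ with $\sum_aw_a\le Q$ and

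$$\sum_aw_ad(z_a,p_a)+g\ge1,\qquad\text{where }g=\inf_{\lambda\in\mathrm{Alt}(S(p))}\sum_aw_ad(z_a,\lambda_a).$$

For $z=p$, this says that $w$ certifies $p$. So $T^*(p)\le Q$.

For $\theta=1/Q$ and $z\in B_\theta(p)$, it gives $0<\sum_aw_a\gamma_a^\theta(z)\le g$. So $w/g$ certifies $z$ at cost at most $1$. Hence $T_\theta(p)\le Q$ and $\overline Q(p)\le2Q$.

**Gaussian arms** Here $d^*=d^*(p_m,p_{m+1})=\Delta_m^2/8$. Let $\theta=s^2d^*$ with $0<s<1$. For $z\in B_\theta(p)$ and $a\le m<b$,

$$z_a-z_b\ge p_a-p_b-2\sqrt{2\theta}\ge(1-s)(p_a-p_b).$$

By (11), $T_\theta(p)\le T^*(p)/(1-s)^2$. Minimizing $T^*(p)/(1-s)^2+1/(s^2d^*)$ over $s$ gives the stated bound. □
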